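\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bp}{{\bm\pi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{On the martingale characterization for optimal tracking portfolio: A direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the martingale characterization on which Bo, Huang and Yu base their q-learning algorithm for optimal tracking with capital injection. We split the martingale condition into two parts. The local martingale property identifies the q-function and the Neumann boundary condition, and the limit of the mean identifies the value function. An elementary lemma on the half-line shows that the two parts together give a true martingale, with no growth condition. Optimality of the Gibbs policy then comes from the inequality $\ln x\le x-1$. The proof uses no Markovian projection, no uniqueness theorem for PDEs, no policy improvement theorem and no continuity of the policy. We also treat actions sampled on a time grid and recover the explicit optimal policy.

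\vspace{0.1in}
\noindent\textbf{Keywords}: Optimal tracking, reflected diffusion, q-learning, martingale characterization, transversality condition

\vspace{0.1in}
\noindent\textbf{MSC 2020}: 93E20, 60G44, 68T05
\end{abstract}

\section{Introduction}

A fund manager is often judged against an index or a liability, and there are several ways to turn this into a control problem. \cite{Browne99} studies the probability of beating the benchmark and the time needed to do so, while \cite{YZZ06} minimize a quadratic tracking error. In \cite{BLY21}, the manager injects capital to keep the fund above the benchmark and minimizes the discounted injection. \cite{BHY} carry this formulation to an incomplete market with unknown coefficients. Their central result, Theorem 4.3, says that a pair of functions consists of the value function and the q-function of a policy exactly when a certain observable process is a martingale. It also gives a criterion for that policy to be optimal.

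Results of this type go back to \cite{JZ23}, who work in the exploratory framework of \cite{WZZ20}. Independent sampling at every instant raises a measurability problem, see \cite{STZ24} and \cite{BT24}, and so \cite{JZerr} restate the theory for actions sampled on a grid. In that setting, \cite{Liu26} identifies the q-function by an argument on the first cell of the grid. The passage from local to true martingales is usually secured by growth conditions, as in \cite{JZ23}, or is assumed, as in \cite{LYYZ26}. \cite{ABCP26} use backward SDEs to allow nonsmooth values and measurable policies when the volatility is uncontrolled. \cite{BHL26} treat deterministic policies for diffusions reflected in a hypercube, on a finite horizon. In the tracking problem, by contrast, the volatility is controlled, the state, the actions and the horizon are unbounded, and admissible policies obey no growth condition.

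The proof in \cite{BHY} rests on three other results. The first is their Proposition 4.2, which follows \cite{JZ23}: it argues by contradiction with an exit time, conditions on the past, and bounds the policy from below uniformly near the initial state. The second is the Markovian projection theorem of \cite{BS13}, which transfers expectations from the sampled process to the exploratory one. The third is their policy improvement theorem, which depends on a lemma of \cite{JZ23} on entropy maximizers.

The present paper proves the theorem without any of the three. We keep the opening step of \cite{JZ23}, namely that the finite variation part in It\^o's formula must vanish. We then proceed as follows.
\begin{itemize}
\item[(a)] Multiplying by the state removes the reflection term. Letting $t\downarrow0$ along a single path identifies the q-function, and what remains is the Neumann condition.
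\item[(b)] The mean of the process in question always converges to the value of the policy. Stopping at levels where the candidate value has a fixed sign shows that this limit decides whether the local martingale is a martingale. Both implications of the theorem follow at once.
\item[(c)] In the Gibbs case, the transversality condition for one Gaussian policy forces the value to be non-decreasing. Fatou's lemma then compares it with every other policy.
\end{itemize}
The tools are It\^o's formula and the lemmas of Fatou and Gronwall. The argument also derives the Neumann condition and justifies the removal of stochastic integrals under the expectation, two points that the original proof passes over. We state explicitly the support and integrability conditions which that proof uses; see Remark \ref{rem:hyp}. The convergence analysis of the algorithm in \cite{BHY} is a separate matter and is not discussed here.

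Section \ref{sec:model} sets up the reflected state equation. Section \ref{sec:RL} states the martingale characterization and its version on a time grid. Section \ref{sec:example} applies it to the explicitly solvable case. The proofs are in Section \ref{sec:proofs}.

\section{Market Model and Reflected State Process}\label{sec:model}

The market has $d$ stocks with return vector $\mu\neq0$ and invertible volatility matrix $\sigma$. The benchmark is a driftless geometric Brownian motion with volatility $\sigma_Z>0$. After dividing the surplus of the fund by the benchmark and changing the measure, \citet[Section 3]{BHY} arrive at the following model, which we take as our starting point.

On a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb Q)$ satisfying the usual conditions, let $(W^0,W)$ be a $(1+d)$-dimensional Brownian motion. Write $\Ex$ for the expectation under $\mathbb Q$. Put $W^\kappa:=\kappa W^0+\sqrt{1-\kappa^2}\,\eta^\top W$, where $0<|\kappa|\le1$ and $|\eta|=1$. A portfolio $\theta$ is a progressively measurable process with values in $\A:=\R^d$ and locally square integrable paths. The state takes values in $\R_+:=[0,\infty)$ and satisfies $Y_0=y$ and
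\begin{equation}\label{eq:Y}
dY_t=\theta_t^\top\mu\,dt+dN_t+dL_t,\qquad dN_t:=\theta_t^\top\sigma\,dW_t-\sigma_Z(1+Y_t)\,dW_t^\kappa .
\end{equation}
The capital injection $L$ is continuous and non-decreasing, with $L_0=0$ and $Y_t\,dL_t=0$. We have $d\langle N\rangle_t=\Sigma(Y_t,\theta_t)\,dt$, where
\[
\Sigma(y,\theta):=\big|\sigma^\top\theta-\sqrt{1-\kappa^2}\,\sigma_Z(1+y)\eta\big|^2+\kappa^2\sigma_Z^2(1+y)^2
\]
is a positive definite quadratic form in $(1+y,\theta)$.

Let $\rho>0$ be the discount rate. For $f\in C^2(\R_+)$, set
\[
\G f(y,\theta):=\theta^\top\mu f'(y)+\tfrac12\Sigma(y,\theta)f''(y)-\rho f(y).
\]
It\^o's formula then reads
\begin{equation}\label{eq:ito}
d\big(e^{-\rho t}f(Y_t)\big)=e^{-\rho t}\big[\G f(Y_t,\theta_t)\,dt+f'(0)\,dL_t+f'(Y_t)\,dN_t\big].
\end{equation}
For $f(y)=y^p$ with $p\ge2$, we have $f'(0)=0$ and $\G f\le C(1+y^p+|\theta|^p)$. Localization and Gronwall's lemma therefore give the usual moment bound:
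\begin{equation}\label{eq:moment}
|\theta_t|\le C(1+Y_t)+|\xi_t|\ \text{ and }\ \Ex\int_0^T|\xi_t|^p\,dt<\infty
\quad\Longrightarrow\quad \sup_{t\le T}\Ex[Y_t^p]<\infty .
\end{equation}

\section{The Continuous-time Reinforcement Learning Problem}\label{sec:RL}

A policy is a jointly measurable family $\bp(\cdot|y)$, $y\in\R_+$, of probability densities on $\A$. For a function $g(y,\theta)$, we write
\[
g^\bp(y):=\int_{\{\bp(\cdot|y)>0\}} g(y,\theta)\,\bp(\theta|y)\,d\theta .
\]

\begin{definition}
The set $\Pi$ of admissible policies consists of those $\bp$ for which the reflected exploratory equation
\begin{equation}\label{eq:expl}
d\tilde Y_t=(\theta^\top\mu)^\bp(\tilde Y_t)\,dt+\sqrt{\Sigma^\bp(\tilde Y_t)}\,dB_t+d\tilde L_t,
\end{equation}
driven by a Brownian motion $B$, has a unique strong solution from every $y\in\R_+$.
\end{definition}

This is Definition 4.1 of \cite{BHY}.\footnote{The variance printed below their equation (4.3) is $\Sigma^\bp/2$. Their Neumann problem (4.6) shows that $\Sigma^\bp$ is meant.} A reflected equation on $\R_+$ with Lipschitz coefficients has a unique strong solution \citep{Sk61}, so any policy giving such coefficients is admissible.

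As in \cite{BHY}, we suppose that each $\bp\in\Pi$ and $y\in\R_+$ come with a \emph{sampled process}. This is a solution $(Y,L,\theta)$ of \eqref{eq:Y} in which $\theta_t$ has conditional density $\bp(\cdot|Y_t)$ given $Y_t$. We write $Y^\bp$ when the policy needs to be named. All we use about the sampling is that, for a.e.\ $t$,
\begin{equation}\label{eq:avg}
\Ex[g(Y_t,\theta_t)]=\Ex[g^\bp(Y_t)]\quad\text{whenever $g\ge0$ or $g(Y_t,\theta_t)$ is integrable.}
\end{equation}
Given the temperature $\gamma>0$, the accumulated reward and the value function are
\begin{equation}\label{eq:J}
R_t:=-\int_0^te^{-\rho s}\big[\gamma\ln\bp(\theta_s|Y_s)\,ds+dL_s\big],\qquad J(y;\bp):=\Ex[R_\infty].
\end{equation}
Here $\Ex[R_\infty]$ means the expected total gain, which comes from $(\ln\bp)^-$, minus the expected total loss, which comes from $(\ln\bp)^+$ and $L$. It is defined unless both are infinite, and then $\Ex[R_T]\to J(y;\bp)$ by monotone convergence. A policy is optimal if no admissible policy has a larger value at any initial state.

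\subsection{q-function and martingale characterization}

\begin{definition}
If $J=J(\cdot;\bp)$ belongs to $C^2(\R_+)$, the q-function of $\bp$ is $\G J$. The Neumann problem of $\bp$ is
\begin{equation}\label{eq:neumann}
(\G J-\gamma\ln\bp)^\bp=0\ \text{ on }\R_+,\qquad J'(0)=1.
\end{equation}
\end{definition}

These are (4.13) and (4.6) of \cite{BHY} in our notation. For a policy $\bp$ and a candidate q-function $\hat q$, we work under the following conditions.
\begin{itemize}
\item[{\bf(A$_\bp$)}] For every $y$, the law $\bp(\cdot|y)$ has full support and $J(y;\bp)$ is finite.
\item[{\bf(A$_q$)}] For every $y$ and $T$, the sampled process of $\bp$ satisfies $\Ex\int_0^T|\hat q(Y_t,\theta_t)|\,dt<\infty$.
\end{itemize}

\begin{theorem}[{\citealp[Theorem 4.3]{BHY}}]\label{thm:main}
Let $\bp\in\Pi$, $\hat J\in C^2(\R_+)$ and $\hat q\in C(\R_+\times\A)$ satisfy {\bf(A$_\bp$)} and {\bf(A$_q$)}. Suppose that, for every $y\in\R_+$,
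\begin{gather}
\lim_{T\to\infty}e^{-\rho T}\Ex\big[\hat J(Y_T^\bp)\big]=0,\label{eq:trans}\\
(\hat q-\gamma\ln\bp)^\bp(y)=0.\label{eq:cons}
\end{gather}
Along the sampled process of $\bp$, define
\begin{equation}\label{eq:M}
M_t:=e^{-\rho t}\hat J(Y_t)-\int_0^te^{-\rho s}\big[\hat q(Y_s,\theta_s)\,ds+dL_s\big].
\end{equation}
\begin{itemize}
\item[(i)] $M$ is a martingale for every $y\in\R_+$ if and only if $\hat J$ is the value function of $\bp$, $\hat J$ solves \eqref{eq:neumann}, and $\hat q$ is the q-function of $\bp$.
\item[(ii)] Suppose that the equivalent conditions in (i) hold, that $\bp(\cdot|y)$ is proportional to $e^{\hat q(y,\cdot)/\gamma}$ for every $y$, and that
\begin{equation}\label{eq:trans2}
\limsup_{T\to\infty}e^{-\rho T}\Ex\big[\hat J(Y_T^{\bp'})\big]\ge0,\qquad\forall\,\bp'\in\Pi.
\end{equation}
Then $\bp$ is optimal and $\hat J$ is the optimal value function.
\end{itemize}
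\end{theorem}

\begin{remark}\label{rem:hyp}
Conditions {\bf(A$_\bp$)} and {\bf(A$_q$)} are absent from the printed statement in \cite{BHY}, but its proof relies on them. Full support is invoked explicitly in the proof of their Proposition 4.2. Some such condition is unavoidable: if $\bp$ vanishes on an open subset of $\R_+\times\A$, adding to $\hat q$ a bump supported there changes neither $M$ nor \eqref{eq:cons}. The value is treated there as a real number. Condition {\bf(A$_q$)} is the hypothesis of Fubini's theorem, which is used there to average $\hat q$ over the action under the time integral. That proof also invokes continuity of the policy in $y$, which we do not need. The competitors $\bp'$ are subject to neither condition.
\end{remark}

\begin{remark}
Under the other hypotheses of (ii), the proof shows that \eqref{eq:trans2} implies $\hat J'\ge0$. The converse is clear, so a condition on all admissible policies reduces to the monotonicity of $\hat J$.
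\end{remark}

\subsection{Actions sampled on a time grid}

Theorem \ref{thm:main} takes the sampled processes as given, and we do not construct them. The continuum of independent draws proposed in \cite{BHY} is not jointly measurable; see \cite{BT24}. We therefore also record a version, in the formulation of \cite{JZerr}, that needs no such supposition.

Fix times $0=t_0<t_1<\cdots$ tending to infinity. In the \emph{grid process} of $\bp$, an action is drawn from $\bp(\cdot|Y_{t_k})$ at time $t_k$, using fresh independent randomness, and is held on $[t_k,t_{k+1})$. On each such interval, \eqref{eq:Y} has Lipschitz coefficients. Values are now computed along \eqref{eq:expl}, that is, with $(\ln\bp)^\bp(\tilde Y_s)$ and $\tilde L$ in \eqref{eq:J}. Conditions \eqref{eq:trans} and \eqref{eq:trans2} also refer to $\tilde Y$. Since two different processes are involved, this version uses growth conditions of the customary kind.

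\begin{theorem}\label{thm:grid}
In this setting, let $\bp\in\Pi$, $\hat J\in C^2(\R_+)$ and $\hat q\in C(\R_+\times\A)$ satisfy {\bf(A$_\bp$)}, \eqref{eq:trans} and \eqref{eq:cons}. Suppose that $\hat J'$ has polynomial growth and that
\begin{equation}\label{eq:growth}
(|\theta|^p)^\bp(y)\le C_p(1+y)^p,\qquad\forall\,p\ge2,\ y\in\R_+.
\end{equation}
Then (i) and (ii) of Theorem \ref{thm:main} hold with $M$ computed along the grid process. The conditions in (i) are also equivalent to the two identities $\hat q=\G\hat J$ and $\hat J'(0)=1$.
\end{theorem}

\section{An Explicit Example}\label{sec:example}

\cite{BHY} found that the exploratory problem has a closed-form solution when $\gamma=\rho/d$. Their verification result, Theorem 5.1, follows from the characterization. Put
\[
m:=(\sigma\sigma^\top)^{-1}\big(\mu+\sqrt{1-\kappa^2}\,\sigma_Z\sigma\eta\big),\qquad
\xi^*:=\frac1{2\rho}\Big(|\sigma^\top m|^2-\sigma_Z^2+\gamma\ln\frac{(2\pi\gamma)^d}{\det(\sigma\sigma^\top)}\Big).
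\]

\begin{corollary}\label{cor:example}
Let $\gamma=\rho/d$, and let values be computed along \eqref{eq:expl}. The Gaussian policy
\[
\bp^*(\cdot|y):=\mathcal N\big((1+y)m,\ \gamma(1+y)^2(\sigma\sigma^\top)^{-1}\big)
\]
is optimal, and the optimal value function is $\ln(1+y)+\xi^*$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

We begin with two lemmas. The first determines when $M$ is a local martingale. Its grid case uses the first cell, as does \cite{Liu26}. Reading the Neumann condition off a nonzero reflection term is a standard device; compare \citet[Lemma 3.2]{BHL26}.

\begin{lemma}\label{lem:local}
Let $\hat J\in C^2(\R_+)$, let $\hat q$ be continuous, and let every $\bp(\cdot|y)$ have full support. Compute $M$ either along the sampled process, assuming {\bf(A$_q$)}, or along the grid process. Then $M$ is a local martingale for every $y$ if and only if $\hat q=\G\hat J$ and $\hat J'(0)=1$.
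\end{lemma}

\begin{proof}
Put $h:=\G\hat J-\hat q$ and $c:=\hat J'(0)-1$. A continuous local martingale of finite variation is constant. Hence, by \eqref{eq:ito}, $M$ is a local martingale if and only if, almost surely,
\begin{equation}\label{eq:drift}
h(Y_t,\theta_t)\,dt+c\,dL_t=0 .
\end{equation}
This holds if $h=0$ and $c=0$.

Conversely, assume \eqref{eq:drift} for every $y$, and put $g(y,\theta):=y|h(y,\theta)|$. Multiplying \eqref{eq:drift} by $Y_t$ gives $g(Y_t,\theta_t)=0$ for a.e.\ $(t,\omega)$. For the sampled process, \eqref{eq:avg} then gives $g^\bp(Y_t)=0$ for a.e.\ $(t,\omega)$. Choose one path and times $s_n\downarrow0$ with $g^\bp(Y_{s_n})=0$. Since $g$ is continuous and the support is full, $g(Y_{s_n},\cdot)\equiv0$, and in the limit $g(y,\cdot)\equiv0$. For the grid process, letting $t\downarrow0$ gives $g(y,\theta_0)=0$ a.s., and again $g(y,\cdot)\equiv0$. Thus $h$ vanishes for $y>0$, and everywhere by continuity.

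If $c\ne0$, then \eqref{eq:drift} now forces $L\equiv0$. Take $\phi(y):=(1+y)^{-k}$. Since $\Sigma$ is positive definite, we can choose $k>0$ so large that, for all $(y,\theta)$,
\[
\G\phi(y,\theta)=(1+y)^{-k-2}\Big[\tfrac12k(k+1)\Sigma(y,\theta)-k(1+y)\theta^\top\mu-\rho(1+y)^2\Big]\ge0 .
\]
By \eqref{eq:ito}, the bounded process $e^{-\rho t}\phi(Y_t)$ is a submartingale. So $0<\phi(y)\le e^{-\rho t}$ for all $t$, which is impossible.
\end{proof}

The second lemma takes the place of growth conditions. It is related to the study of one-dimensional diffusions as sub- or supermartingales in \cite{GUZ14}, but it needs no Markov property.

\begin{lemma}\label{lem:true}
Let $f\in C(\R_+)$, and let $Y\ge0$ and $A$ be continuous adapted processes with deterministic initial values. Suppose that $A_T^*:=\sup_{t\le T}|A_t|$ is integrable for every $T$, and that $X_t:=e^{-\rho t}f(Y_t)+A_t$ is a local martingale. If $X_T$ is integrable for all large $T$ and $\Ex[X_T]\to X_0$ as $T\to\infty$, then $X$ is a martingale.
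\end{lemma}

\begin{proof}
After replacing $(f,A)$ by $(-f,-A)$ if necessary, there are levels $Y_0<y_n\uparrow\infty$ with $f(y_n)\ge0$. Let $\tau_n$ be the first time $Y$ hits $y_n$, so that $\tau_n\uparrow\infty$. On $[0,T]$, the stopped process $X^{\tau_n}$ is dominated by $\max_{[0,y_n]}|f|+A_T^*$, so it is a martingale.

Take $T$ large and put $\zeta:=|X_T|+A_T^*$. The sign of $f(y_n)$ gives $X_{T\wedge\tau_n}\ge-\zeta$. Hence $X_{t\wedge\tau_n}\ge-\Ex[\zeta|\mathcal F_t]$ for all $t\le T$ and all $n$. By Fatou's lemma, $X$ is a supermartingale. Its mean is non-increasing, starts at $X_0$ and tends to $X_0$. The mean is therefore constant, and $X$ is a martingale.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Item (i).} By {\bf(A$_\bp$)} and {\bf(A$_q$)}, the process $(\hat q-\gamma\ln\bp)(Y_t,\theta_t)$ is integrable on $[0,T]\times\Omega$. By \eqref{eq:avg} and \eqref{eq:cons}, it has mean zero for a.e.\ $t$. Together with \eqref{eq:trans}, this shows that $M_T$ is integrable for large $T$ and that
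\[
\Ex[M_T]=e^{-\rho T}\Ex[\hat J(Y_T)]+\Ex[R_T]\longrightarrow J(y;\bp).
\]
Since $M_0=\hat J(y)$, Lemma \ref{lem:true} shows that $M$ is a martingale if and only if it is a local martingale and $\hat J(y)=J(y;\bp)$. By Lemma \ref{lem:local}, this holds for every $y$ if and only if
\[
\hat J=J(\cdot;\bp),\qquad \hat q=\G\hat J,\qquad \hat J'(0)=1.
\]
When $\hat q=\G\hat J$, the differential equation in \eqref{eq:neumann} is just \eqref{eq:cons}. This proves (i).

\emph{Item (ii).} The function $\hat q-\gamma\ln\bp$ does not depend on $\theta$, so it vanishes by \eqref{eq:cons}. Thus $\gamma\ln\bp=\G\hat J$. This is a polynomial in $\theta$ with quadratic part $\frac12\hat J''(y)|\sigma^\top\theta|^2$. Since $\bp(\cdot|y)$ is integrable, $\hat J''<0$.

We claim that $\hat J'\ge0$. Otherwise concavity gives $\hat J(y)\le C-\varepsilon(1+y)$ on $\R_+$ for some $\varepsilon>0$. Consider the policy
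\[
\bp^\circ(\cdot|y):=\mathcal N\big(\rho(1+y)\mu/|\mu|^2,\ I_d\big).
\]
Its coefficients in \eqref{eq:expl} are Lipschitz, so it is admissible. Along its sampled process, $\xi_t:=\theta_t-\rho(1+Y_t)\mu/|\mu|^2$ is standard normal for a.e.\ $t$. By \eqref{eq:moment} with $p=2$, $N$ is a square integrable martingale. For $f(y)=1+y$, we have $(\G f)^{\bp^\circ}=0$, so \eqref{eq:ito} and \eqref{eq:avg} give $e^{-\rho T}\Ex[1+Y_T]\ge1$. The upper limit in \eqref{eq:trans2} for $\bp^\circ$ is then at most $-\varepsilon$, a contradiction. This proves the claim, and in particular $\hat J\ge\hat J(0)$.

Now let $\bp'\in\Pi$ satisfy $J(y;\bp')>-\infty$, and let $(Y,L,\theta)$ and $R$ be its sampled process and reward. Put $r:=\bp/\bp'$ on $\{\bp'>0\}$. Then
\[
\G\hat J-\gamma\ln\bp'=\gamma\ln r\le\gamma(r-1),\qquad r^{\bp'}\le1 .
\]
Since $\hat J'(0)=1$, formula \eqref{eq:ito} yields
\begin{equation}\label{eq:compare}
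e^{-\rho T}\hat J(0)+R_T+\gamma\int_0^Te^{-\rho t}\big(1-r(Y_t,\theta_t)\big)\,dt
\ \le\ \hat J(y)+\int_0^Te^{-\rho t}\hat J'(Y_t)\,dN_t .
\end{equation}
The total loss in $R$ is integrable, and $\Ex[r(Y_t,\theta_t)]\le1$ for a.e.\ $t$ by \eqref{eq:avg}. So the left side has an integrable lower bound that does not depend on $T$. By Fatou's lemma, the local martingale on the right has mean at most $\hat J(y)$. The integral on the left has non-negative mean, and hence
\[
e^{-\rho T}\hat J(0)+\Ex[R_T]\le\hat J(y).
\]
Letting $T\to\infty$ gives $J(y;\bp')\le\hat J(y)=J(y;\bp)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Formula \eqref{eq:ito} holds for $(\tilde Y,\tilde L)$, with $(\G f)^\bp(\tilde Y_t)$ in place of $\G f(Y_t,\theta_t)$ and with $N$ the Brownian integral in \eqref{eq:expl}. By \eqref{eq:growth}, the function $f(y)=y^p$ satisfies $(\G f)^\bp\le C(1+y^p)$. As in \eqref{eq:moment}, all moments of $\tilde Y_t$ are locally bounded in $t$. The same holds for the state and action of the grid process, by induction on $k$, using \eqref{eq:growth} at $t_k$ and \eqref{eq:moment} with $\xi=\theta$ on $[0,t_{k+1}]$. Therefore $\int e^{-\rho t}\hat J'\,dN$ is a martingale along both processes.

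By Lemma \ref{lem:local}, $M$ is thus a martingale for every $y$ if and only if $\hat q=\G\hat J$ and $\hat J'(0)=1$. These identities and \eqref{eq:cons} give \eqref{eq:neumann}. They also show that $e^{-\rho t}\hat J(\tilde Y_t)$ plus the exploratory reward is a martingale. Taking means and using \eqref{eq:trans} gives $\hat J=J(\cdot;\bp)$. This proves (i) and the last assertion.

The proof of Theorem \ref{thm:main}(ii) applies along $\tilde Y$, with each integrand replaced by its average under the policy in use. The moment bound for $\bp^\circ$ holds because $\bp^\circ$ satisfies \eqref{eq:growth}. In \eqref{eq:compare}, the term $r(Y_t,\theta_t)$ becomes $r^{\bp'}(\tilde Y_t)\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:example}]
Take $\hat J(y):=\ln(1+y)+\xi^*$ and $\hat q:=\G\hat J$, so that $\hat J'(0)=1$. With $u:=\theta/(1+y)$, completing the square and using $\rho=\gamma d$ gives
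\[
\hat q(y,\theta)=-\tfrac12|\sigma^\top(u-m)|^2+\tfrac12|\sigma^\top m|^2-\tfrac12\sigma_Z^2-\rho\ln(1+y)-\rho\xi^*=\gamma\ln\bp^*(\theta|y).
\]
This yields \eqref{eq:cons} and the Gibbs form of $\bp^*$. The policy has full support and satisfies \eqref{eq:growth}. Its coefficients in \eqref{eq:expl} are constant multiples of $1+y$, so it is admissible.

As observed in \cite{BHY}, there are constants $c_1,c_2$ such that
\[
\ln(1+\tilde Y_t)=\ln(1+y)+c_1t+c_2B_t+\tilde L_t .
\]
Since $\tilde L$ increases only when the left side is zero, $\tilde L_t\le|c_1|t+|c_2|\max_{s\le t}|B_s|$. Hence $\tilde L_t$ and $\ln(1+\tilde Y_t)$ have means of order $1+t$. This gives \eqref{eq:trans}. It also shows that the value is finite, because $(\ln\bp^*)^{\bp^*}(y)=C-d\ln(1+y)$. Finally, \eqref{eq:trans2} holds because $\hat J\ge\xi^*$, and Theorem \ref{thm:grid} applies.
\end{proof}

\end{document}
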